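# Online Multi-Kernel Learning with Optimal Regret in Sublinear Time per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multi-kernel learning (MKL) with $N$ kernels and a convex Lipschitz cost admits regret $O(\sqrt{T\ln N})$ over $T$ rounds. Unless the input dimension $d$ is small, published algorithms spend time of order $T$ per round to reach this regret, even with a single kernel. The present paper shows that this cost is not necessary. Kernel expansions are compressed into random tensor trains, and a data-driven rule assigns each kernel its own accuracy. The resulting algorithm has the optimal regret, and two implementations are given. The first uses a similarity graph to prune any dictionary of Gaussian kernels. When $d=O(\ln T)$, it takes time $T^{1-\Omega(1)}$ per round in the standard online protocol. The second covers Gaussian, Laplacian, Cauchy and Matérn kernels in any dimension, provided that $\sqrt{T/N}$ unlabeled inputs can be buffered. It takes time $N+N^{3/8}T^{5/8+o(1)}$ per round, up to logarithms and a factor polynomial in $d$.

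## 1 Introduction

Kernel methods learn a nonlinear function from samples $\{(x_t,y_t)\}_{t=1}^T$ by searching a reproducing kernel Hilbert space (RKHS). When a suitable kernel is not known in advance, MKL learns a combination of kernels from a dictionary. With unlimited computation, online MKL attains regret $O(\sqrt{T\ln N})$ (Kakade et al., 2012), and this order is tight for worst-case dictionaries (Cortes et al., 2010). However, round $t$ then requires $Nt$ kernel evaluations.

Two remedies have been studied. The first replaces each kernel by $D$ random features (RFs) (Rahimi and Recht, 2007; Shen et al., 2019), which adds $T/\sqrt D$ to the regret. The second evaluates only a few kernels per round. Ghari and Shen (2021) choose them through a graph of kernel similarities. Li and Liao (2022b) obtain regret $\tilde O(\sqrt{NT})$ with one kernel per round. In all of these methods, regret of order $\sqrt T$ costs time of order $T$ per round for each kernel in use.

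Several lower bounds suggest that this cost is inherent. Accuracy $\epsilon$ can require $\epsilon^{-4}$ entries of the kernel matrix (Cesa-Bianchi et al., 2015). Algorithms that store a number of examples limited by a budget $R$ suffer regret $T/\sqrt R$ (Li and Liao, 2022a). A feature vector that approximates the Gaussian kernel within $\epsilon$ takes time $\tilde\Omega(\epsilon^{-2})$ to evaluate (Mahabadi et al., 2026). Faster kernel computations are known in low dimension (Greengard and Strain, 1991; Jézéquel et al., 2019) and for nearly sparse kernel matrices (Indyk et al., 2025).

The present paper proves that the optimal regret can be attained in polynomially sublinear time per round, for arbitrary bounded data. Theorem 5 does so in any dimension when a few inputs are visible ahead of time. Theorem 7 does so without any lookahead when $d=O(\ln T)$, at a cost that does not grow with the number of Gaussian kernels in a given range of bandwidths. The lower bounds above do not apply, because the algorithm reads the coordinates of the inputs and is not a linear predictor over a short feature vector. The results concern asymptotic complexity, and no experiments are reported.

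## 2 Preliminaries

Let $\kappa_1,\dots,\kappa_N$ be kernels on the unit ball of $\mathbb R^d$, with RKHSs $\mathbb H_1,\dots,\mathbb H_N$. In round $t$ the learner receives $x_t$, predicts $\hat y_t$, observes $y_t$ and pays $\mathcal C(\hat y_t,y_t)$. A learner with *lookahead* $b$ sees $x_t,\dots,x_{t+b-1}$ before predicting, but none of their labels. Thus $b=1$ is the standard protocol. The regret is

$$
\mathcal R_T=\sum_{t=1}^T\mathcal C(\hat y_t,y_t)-\inf_{f\in\mathcal F_B}\sum_{t=1}^T\mathcal C(f(x_t),y_t),\qquad 
\mathcal F_B=\Big\{\sum_{i=1}^N f_i:\ \sum_{i=1}^N\|f_i\|_{\mathbb H_i}\le B\Big\}.
$$

The class $\mathcal F_B$ contains the RKHS ball of radius $B$ of every convex combination of the kernels.

Running times are amortized over the $T$ rounds and counted in exact real arithmetic. Square roots, floors, exponentials and Gaussian samples have unit cost, and a kernel evaluation costs $\mathrm{poly}(d)$. Throughout, $\omega<3$ is any fixed number strictly above the exponent of matrix multiplication. Products and QR factorizations of $n\times n$ matrices then cost $O(n^\omega)$ (Demmel et al., 2007). One may take $\omega=2.81$ (Strassen, 1969) or any $\omega>9/4$ (OpenAI, 2026; Pass, 2026). For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_*$ is the nuclear norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

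A tensor $X\in(\mathbb R^p)^{\otimes m}$ is a *train of rank $s$* (Oseledets, 2011) if

$$
X[j_1,\dots,j_m]=A_1^{j_1}A_2^{j_2}\cdots A_m^{j_m}
$$

for matrices $A_i^j$ of size at most $s\times s$. Ranks add under sums, and the tensor product of two trains is their concatenation. The $p^i\times p^{m-i}$ reshaping $X_{(i)}$ has matrix rank at most $s$.

A *train feature map of size $\mu\ge d$ and error $\delta$* for a kernel $\kappa$ computes, in time $\mathrm{poly}(\mu)$, a train $\Phi(x)$ with $m,p,s\le\mu$ such that

$$
|\langle\Phi(x),\Phi(x')\rangle-\kappa(x,x')|\le\delta\quad\text{for all }x,x'.
$$

The following lemma shows that the common kernels have such maps.

**Lemma 1.** *Fix $\alpha>0$. Let $\psi(\rho)=\int_0^\infty e^{-v\rho^2/2}\,d\nu(v)$ for a probability measure $\nu$, and suppose that $1-\psi(\rho)\le(\rho/\sigma)^\alpha$ for all $\rho>0$. Then $\psi(\|x-x'\|)$ has a train feature map of error $\delta$ and size $d\cdot\mathrm{polylog}(d,1/\sigma,1/\delta)$. The same holds for a product of one-dimensional kernels of this kind over the $d$ coordinates.*

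*Proof.* See Appendix A. ∎

Lemma 1 covers the Gaussian, Matérn and rational quadratic kernels, and both the radial and the product forms of the Laplacian and Cauchy kernels. The bandwidth enters only through its logarithm. From now on, $\tilde O$ hides a fixed polynomial in $\mu$ and $\ln(NT)$.

## 3 Online Multi-Kernel Learning with Compressed Expansions

This section first shows how to evaluate a kernel expansion approximately at low cost. It then gives a rule that distributes accuracy among the kernels, and analyzes the regret.

### 3.1 Evaluator Construction

Consider an expansion $f=\sum_{t\in I}g_t\kappa(x_t,\cdot)$ with $|I|\le T$ and $|g_t|\le1$. A random function $\hat f$ is called an *$r$-evaluator* of $f$ if, for every fixed $x$,

$$
|\mathbb E\hat f(x)-f(x)|\le\frac1T,\qquad \operatorname{Var}\hat f(x)\le\frac{\|f\|_{\mathbb H}^2+1}{r^2}.\tag{1}
$$

A plain random projection needs about $r^2$ coordinates to satisfy (1). To see how matrices of side $r$ can suffice, consider a bilinear form $a^\top Wa'$ on unit vectors. Treating the top $r$ singular directions of $W$ exactly leaves a residual of operator norm at most $\|W\|_F/\sqrt r$. Projecting this residual on $r$ random directions gains a second factor $\sqrt r$. This is the deflation idea behind Hutch++ (Meyer et al., 2021). Below it is applied at every cut of a train, within a sweep of randomized tensor-train rounding (Al Daas et al., 2023).

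Let $C_0$ be a large absolute integer and $D=C_0m^2k$. A *$k$-sketch* on $m'\le m$ modes is the $p^{m'}\times D$ matrix

$$
S=(I_{p^{m'-1}}\otimes\Gamma_{m'})(I_{p^{m'-2}}\otimes\Gamma_{m'-1})\cdots\Gamma_1 .
$$

Here $\Gamma_{m'}$ is $p\times D$, the other $\Gamma_a$ are $pD\times D$, and all entries are independent $\mathcal N(0,1/D)$. A *$J$-stack* is $J^{-1/2}[S^{(1)},\dots,S^{(J)}]$, where the $S^{(j)}$ are independent $1$-sketches. Embeddings of this type are known (Ahle et al., 2020; Rakhshan and Rabusseau, 2020; Cazeaux et al., 2026). The form needed here is the following.

**Lemma 2.** *Let $S$ be a $k$-sketch and let $V$ be a fixed matrix with at most $k$ orthonormal columns. Then*

$$
\mathbb E\|V^\top S\|^2\le\tfrac54,\qquad \Pr\big(\|V^\top SS^\top V-I\|>\tfrac12\big)\le4^{-k}.
$$

*If $S$ is a $J$-stack and $M$ is fixed, then $\operatorname{tr}(MSS^\top)$ has mean $\operatorname{tr}M$ and variance at most $\|M\|_*^2/(16J)$.*

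**Algorithm 1: Compression of a tensor $w$**

*Input:* $w\in(\mathbb R^p)^{\otimes m}$ and integers $k_i,J_i$ for $1\le i<m$. Set $U_0=1$, and write $\bar U_i=U_{i-1}\otimes I_p$.

For $i=1,\dots,m-1$:

1. Draw a fresh $k_i$-sketch $S_i'$ and a fresh $J_i$-stack $S_i$ on the last $m-i$ modes.
2. Let $Q_i$ be the orthonormal factor in a thin QR factorization of $\bar U_i^\top w_{(i)}S_i'$. Set $U_i=\bar U_iQ_i$.
3. With $E_i=(I-Q_iQ_i^\top)\bar U_i^\top w_{(i)}$, store $M_i=E_iS_i$.

Store $M_m=\bar U_m^\top w$.

The large matrices $U_i$, $E_i$, $S_i$ and $S_i'$ are never formed. The inner product of $w$ with a tensor $X$ is estimated by

$$
\hat w(X)=\sum_{i=1}^{m-1}\langle M_i,\ \bar U_i^\top X_{(i)}S_i\rangle+\langle M_m,\bar U_m^\top X\rangle.\tag{2}
$$

**Lemma 3.** *For every fixed train $X$ of rank $s$,*

$$
\mathbb E\hat w(X)=\langle w,X\rangle,\qquad \operatorname{Var}\hat w(X)\le s\|w\|^2\|X\|^2\sum_{i=1}^{m-1}\frac1{k_iJ_i}.
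$$

The matrices in (2) are shared by all inputs. Several inputs can therefore be processed by one matrix product, as in fast multipoint evaluation of polynomials (Nüsken and Ziegler, 2004).

**Lemma 4.** *Let $\kappa(x,x)\le1$, and let $\kappa$ have a train feature map of size $\mu$ and error $T^{-2}$. If $|I|\ge r$, an $r$-evaluator of $f$ can be built in time $\tilde O(|I|r^{\omega-1})$. It can be evaluated on any $b\le r$ inputs together in time $\tilde O(r^2b^{\omega-3})$ per input.*

Lemmas 2–4 are proved in Appendix B.

### 3.2 Kernel Selection

Let the cost be $L$-Lipschitz. Replacing it by $z\mapsto\mathcal C(Bz,y)/(BL)$, we may take $B=L=1$. Set

$$
\Lambda=\lceil\log_2(2N)\rceil,\quad n_0=\lceil T/\Lambda\rceil,\quad \theta=\sqrt{n_0},\quad P=128\Lambda,\quad \lambda_0=\log_2(2n_0).
$$

We assume $\Lambda\le T$, since otherwise the prediction $0$ already has regret at most $\sqrt{T\Lambda}$. Let $g_t$ be a subgradient of $\mathcal C(\cdot,y_t)$ at $\hat y_t$, and write

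$$
G_i(I)=\sum_{t\in I}g_t\kappa_i(x_t,\cdot).
$$

Each kernel divides time into its own *epochs*. During an epoch that began in round $\tau_i$, it holds a fixed weight $u_i$. The learner aims to predict

$$
z_t=-\frac1\theta\sum_{i=1}^Nu_i\,G_i([\tau_i,t))(x_t).\tag{3}
$$

The weight acts as a stake, in the spirit of betting algorithms (Orabona and Pál, 2016). It doubles when the gradient sum of the kernel becomes large. To detect this, each epoch draws a fresh $k$-sketch $S$ with $k=\lceil\log_4(NT^4)\rceil$. Its test *fires* after round $t$ if

$$
\Big\|\sum_{t'=\tau_i}^t g_{t'}S^\top\Phi_i(x_{t'})\Big\|^2\ge6\theta^2.\tag{4}
$$

The sketch is discarded once it has influenced the run, as in sketch switching (Ben-Eliezer et al., 2020).

The weight also sets the accuracy. An epoch of weight $u$ uses the least $r\in\{1,2,4,\dots\}$ with $r^2\ge uT\lambda_0$. Following Bentley and Saxe (1980), the interval $[\tau_i,t)$ is split into blocks of decreasing lengths, given by the binary expansion of $t-\tau_i$. While the epoch lasts, a block $I$ appears in this splitting exactly during the $|I|$ rounds that follow it. Denote those rounds by $I^+$. The prediction $\hat y_t$ is the sum of three kinds of terms.

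- **(a)** A current block with $|I|<r$ contributes $-(u/\theta)G_i(I)(x_t)$, computed directly.
- **(b)** When a block with $|I|\ge r$ first appears, a fresh $r$-evaluator $\hat f$ of $G_i(I)$ is built. It contributes $-(u/\theta)\hat f(x_t)$ throughout $I^+$, even if the epoch ends earlier.
- **(c)** If the epoch ends before $I^+$ does, a second fresh $r$-evaluator $\hat f'$ of $G_i(I)$ is built. It contributes $+(u/\theta)\hat f'(x_t)$ during the rest of $I^+$.

Rule (c) cancels an evaluator instead of deleting it. The end of an epoch can depend on past evaluation errors, so deletion could bias the sum of the remaining errors. Under (b) and (c), the rounds in which an evaluator is used are fixed before its randomness is drawn.

**Algorithm 2: Online MKL with compressed expansions**

*Initialize:* $u_i=1/N$ and $\tau_i=1$ for all $i$.

For $t=1,\dots,T$:

1. Predict $\hat y_t$ by rules (a)–(c). Observe $y_t$ and compute $g_t$.
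2. For each $i$: if test (4) fires, double $u_i$ and end its epoch. Otherwise, if $n_0$ divides $t$, halve $u_i$ and end its epoch.
3. If $\sum_iu_i>P$, end all epochs and reset every $u_i$ to $1/N$.
4. For each kernel whose epoch has ended, set $\tau_i=t+1$.

### 3.3 Regret Analysis

The analysis uses the following assumptions.

**(as1)** For every $y$, the cost $\mathcal C(\cdot,y)$ is convex and $L$-Lipschitz.

**(as2)** Each kernel satisfies $\kappa_i(x,x)\le1$ and has a train feature map $\Phi_i$ of size $\mu$ and error $T^{-2}$.

**(as3)** The samples satisfy $\|x_t\|\le1$ and do not depend on the randomness of the learner. They are otherwise arbitrary.

**Theorem 5.** *Under (as1)–(as3), Algorithm 2 with any evaluators satisfying (1) has*

$$
\mathbb E[\mathcal R_T]\le C\,BL\sqrt{T\ln(2N)},
$$

*where $C$ is an absolute constant. With lookahead $b$ and the evaluators of Lemma 4, its time per round is*

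$$
\tilde O\Big(N+N^{\frac{3-\omega}2}T^{\frac{\omega-1}2}+\frac{T}{b^{3-\omega}}\Big).\tag{5}
$$

*Proof.* See Appendix C. ∎

Once $b\ge\sqrt{T/N}$, the last term of (5) is at most the middle one. Letting $\omega$ approach $9/4$ then gives the time $\tilde O(N+N^{3/8}T^{5/8+o(1)})$. More generally, let $\mu=T^{o(1)}$ and $N\le T^{1-\Omega(1)}$. Then any lookahead $T^{\Omega(1)}$ makes (5) polynomially sublinear, even with Strassen's algorithm.

Lookahead changes only the order of the arithmetic. One still has $\hat y_t=h_t(x_t)$, where $h_t$ is determined by past samples and internal randomness. For i.i.d. samples, $h_t$ at a uniformly random $t$ therefore has expected excess risk $O(BL\sqrt{\ln(2N)/T})$ over $\mathcal F_B$. In particular, this applies to classification with the hinge loss.

## 4 Online Multi-Kernel Learning without Lookahead

This section removes the lookahead for dictionaries of Gaussian kernels

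$$
\kappa_i(x,x')=\exp\big(-\|x-x'\|^2/(2\sigma_i^2)\big),\qquad \sigma_i\in[\sigma_{\min},\sigma_{\max}].
$$

Here $\tilde O$ also hides logarithms of the bandwidths and constants depending on the parameter $c$ below.

As in Ghari and Shen (2021), the dictionary is organized by a directed graph. The edges used here express domination: $(i,j)$ is an edge if $\sigma_i\le\sigma_j\le2^{1/d}\sigma_i$. A greedy scan of the sorted bandwidths gives a dominating set $\mathbb D$ with

$$
|\mathbb D|\le\min\{N,\ 1+d\log_2(\sigma_{\max}/\sigma_{\min})\}.
$$

Only the kernels in $\mathbb D$ will be used.

It remains to evaluate (2) quickly on a single input. The coordinates are split into a constant number of groups. Within a group, a sparse grid (Smolyak, 1963) approximates the feature vector of any input by a short sum of vectors whose contractions with $M_i$ can be tabulated. The ranks $k_i$ grow geometrically along the train, so that the accuracy gained at each cut outweighs the work inherited from the previous one.

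**Lemma 6.** *For every $c\ge2$ there is $\gamma=\Omega(1/(c\ln c))$ with the following property. Let $d\le c\ln T$ and $r^2=\tilde O(T)$. For a Gaussian kernel, an $r$-evaluator can be built in time $\tilde O(|I|T^{1-\gamma})$ and evaluated on a single input in time $\tilde O(T^{1-\gamma})$.*

*Proof.* See Appendix D. ∎

**Theorem 7.** *Let the dictionary consist of Gaussian kernels, let $d\le c\ln T$, and let (as1) and (as3) hold. After the bandwidths have been sorted, a learner in the standard online protocol achieves*

$$
\mathbb E[\mathcal R_T]\le C\,BL\sqrt{T\ln(2|\mathbb D|)}
$$

*in time $\tilde O(T^{1-\gamma})$ per round. Here $C$ is an absolute constant and $\gamma=\Omega(1/(c\ln c))$.*

*Proof.* The spectral density of $\kappa_i$ is $(\sigma_i^2/2\pi)^{d/2}e^{-\sigma_i^2\|\xi\|^2/2}$. Along an edge $(i,j)$, the density of $\kappa_j$ is at most twice that of $\kappa_i$. Hence $2\kappa_i-\kappa_j$ is positive semidefinite, and $\|f\|_{\mathbb H_i}\le\sqrt2\|f\|_{\mathbb H_j}$. The class $\mathcal F_B$ is therefore contained in the class of radius $\sqrt2B$ of the dictionary $\mathbb D$.

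Run Algorithm 2 on the latter class with the evaluators of Lemma 6. Lemma 1 gives (as2), and Theorem 5 gives the regret. There are $\tilde O(1)$ kernels, and every accuracy satisfies $r^2\le4PT\lambda_0=\tilde O(T)$. The blocks compressed in an epoch of length $n$ have total length $\tilde O(n)$. The time bound follows from Lemma 6. ∎

**Comparison with SFG-MKL and SFG-MKL-R (Ghari and Shen, 2021).** SFG-MKL has regret $O(T^{3/4})$. SFG-MKL-R reaches order $\sqrt T$, with a factor of at least $\sqrt N$ in its bound. That guarantee needs $D=\Omega(T)$ features per kernel, so its worst-case cost per round is at least of order $dNT$. Theorems 5 and 7 replace $\sqrt N$ by at most $\sqrt{\ln(2N)}$, compete with combinations of kernels, and can take polynomially less time than one RF learner with $T$ features.

## 5 Conclusion

Optimal regret in online MKL was shown to be attainable in truly subquadratic total time. This holds in the standard protocol for Gaussian dictionaries in logarithmic dimension. With a short buffer of unlabeled inputs, it holds for the common kernels in any dimension, up to a factor polynomial in $d$. Neither this polynomial nor the exponents of $T$ are claimed to be optimal. It remains open whether the buffer can be removed when $d$ is much larger than $\ln T$.

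## A Proof of Lemma 1

**A single Gaussian.** Consider $e^{-v(x-x')^2/2}$ on $[-1,1]$ with $v\le v_{\max}$, and put $a=\sqrt v\,x$. Let $\ell$ be a large multiple of $\ln(2d/\delta)$, let $h=\ell^{-1/2}$, and define

$$
\zeta_j(a)=(2h^2/\pi)^{1/4}e^{-(a-jh)^2},\qquad j\in\mathbb Z.
$$

Poisson summation gives

$$
\langle\zeta(a),\zeta(a')\rangle=e^{-(a-a')^2/2}\sum_{k\in\mathbb Z}e^{-\pi^2k^2/(2h^2)}\cos\frac{\pi k(a+a')}{h}=e^{-(a-a')^2/2}+O(e^{-\ell}).
$$

Delete the entries with $|a-jh|>\sqrt\ell$. Their total squared norm is $O(e^{-\ell})$. At most $2\ell+1$ entries remain, and their indices satisfy $|j|\le\sqrt{v_{\max}\ell}+\ell$.

Encode the indices in binary. Each coordinate vector then becomes a train of rank one with $p=2$, so the truncated vector is a train of rank at most $2\ell+1$. Concatenating these trains over the $d$ coordinates gives a map of error $\delta$ for the $d$-dimensional Gaussian kernel.

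**Mixtures.** The hypothesis at $\rho=v_{\max}^{-1/2}$ gives $\nu(v>v_{\max})\le3(\sigma\sqrt{v_{\max}})^{-\alpha}$. This is at most $\delta$ for a power of two $v_{\max}$ that is polynomial in $1/\sigma$ and $1/\delta$. Split $[0,v_{\max}]$ into $[0,1]$ and dyadic intervals $(a,2a]$, and put $z=\|x-x'\|^2/2\le2$.

On $[a,2a]$, the degree-$n$ Taylor polynomial of $v\mapsto e^{-vz}$ at $2a$ has error at most

$$
\sum_{j>n}e^{-2az}\frac{(az)^j}{j!}\le2^{-n}.
$$

On $[0,1]$, the Taylor error is at most $2^{n+1}/(n+1)!$. Take $n=O(\ln(2/\delta))$. On each interval, Gauss quadrature replaces $\nu$ by a positive measure with at most $n+1$ atoms and the same moments up to degree $n$. This changes the kernel by $O(\delta)$ in total. The atoms depend only on the kernel and $\delta$, and they are part of the description of the map.

Let the atoms have weights $\nu_j$ and Gaussian maps $\Phi_j$. Then $\sum_j\sqrt{\nu_j}\,e_j\otimes\Phi_j(x)$ is a map of the stated size and error $O(\delta)$. Rescaling $\delta$ proves the first claim. For a product kernel, concatenate the one-dimensional maps, each with error $\delta/(2d)$. ∎

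## B Proofs of Lemmas 2–4

**Proof of Lemma 2.** Fix a unit vector $v$ and apply the factors of $S$ to $v^\top$ one at a time. Each step reshapes the current vector into a matrix $Y$ and replaces it by $Y\Gamma$. By rotation invariance, given $Y$, the ratio $\|Y\Gamma\|_F^2/\|Y\|_F^2$ is a convex combination of $\chi_D^2/D$ variables. Its mean is $1$, and its distance from $1$ in $L^{2k}$ is at most $\epsilon=O(\sqrt{k/D})$. Induction and the triangle inequality give $\mathbb ESS^\top=I$ and, for large $C_0$,

$$
\big\|\,\|S^\top v\|^2-1\big\|_{L^{2k}}\le(1+\epsilon)^m-1\le\tfrac1{24}.\tag{6}
$$

Let $A=V^\top SS^\top V-I$. The unit sphere in dimension at most $k$ has a $\frac14$-net with at most $9^k$ points, and $\|A\|\le2\max|v^\top Av|$ over this net. By (6), the $L^{2k}$ norm of $\|A\|$ is at most $2\cdot3/24=1/4$. The first claim follows, and Markov's inequality gives the second.

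For a $1$-sketch and unit vectors $v,v'$, polarization and (6) bound the $L^2$ norm of $v^\top(SS^\top-I)v'$ by $1/4$. Summing over the singular value decomposition of $M$ bounds the $L^2$ norm of $\operatorname{tr}(M(SS^\top-I))$ by $\|M\|_*/4$. A stack averages $J$ independent copies. ∎

**Proof of Lemma 3.** Put $\pi_i=\langle U_i^\top w_{(i)},U_i^\top X_{(i)}\rangle$, so that $\pi_0=\langle w,X\rangle$. The matrix $\bar U_i^\top w_{(i)}$ is a reshaping of $U_{i-1}^\top w_{(i-1)}$, and likewise for $X$. With $Y_i=\bar U_i^\top X_{(i)}$, it follows that

$$
\pi_{i-1}=\pi_i+\langle E_i,Y_i\rangle\quad(i<m),\qquad \pi_{m-1}=\langle M_m,\bar U_m^\top X\rangle.
$$

Consequently,

$$
\hat w(X)-\langle w,X\rangle=\sum_{i<m}\operatorname{tr}\big(Y_i^\top E_i(S_iS_i^\top-I)\big).
$$

Condition on all the $S_i'$, which fixes every $E_i$ and $Y_i$. The terms above are then independent and centered. Since $Y_i$ has rank at most $s$ and $\|Y_i\|_F\le\|X\|$, we have $\|Y_i^\top E_i\|_*\le\sqrt s\,\|X\|\|E_i\|$. By Lemma 2, it suffices to prove

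$$
\mathbb E\|E_i\|^2\le8\|w\|^2/k_i.\tag{7}
$$

The argument follows the analysis of the randomized range finder (Halko et al., 2011). Write $W=w_{(i)}$, $S'=S_i'$ and $k=k_i$. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $W$. Group its right singular vectors into consecutive blocks $V_0,V_1,\dots$ of $k$ vectors each, the last possibly shorter. Put $W'=W(I-V_0V_0^\top)$.

Each $\varsigma_{jk+1}^2$ is at most the average over the preceding block, so $\sum_{j\ge1}\varsigma_{jk+1}^2\le\|w\|^2/k$. The left singular vectors of different blocks are orthogonal. Therefore

$$
\|W'\|^2\le\frac{\|w\|^2}k,\qquad \mathbb E\|W'S'\|^2\le\sum_{j\ge1}\varsigma_{jk+1}^2\,\mathbb E\|V_j^\top S'\|^2\le\frac{5\|w\|^2}{4k}.
$$

Except with probability $4^{-k}$, the matrix $\Omega=V_0^\top S'$ has full row rank and $\|\Omega^\dagger\|^2\le2$. In that case $Z=\Omega^\dagger V_0^\top$ satisfies $W-WS'Z=W'-W'S'Z$. By the choice of $Q_i$,

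$$
E_i=(I-Q_iQ_i^\top)\bar U_i^\top(W-WS'Z),
$$

so $\|E_i\|^2\le2\|W'\|^2+4\|W'S'\|^2$. In the exceptional case, use $\|E_i\|\le\|w\|$ and $4^{-k}\le1/k$. The three contributions sum to at most $(2+5+1)\|w\|^2/k$, which is (7). ∎

**Proof of Lemma 4.** Apply Algorithm 1 to $w=\sum_{t\in I}g_t\Phi(x_t)$ with $k_i=r$ and $J_i=2msr$, and set $\hat f(x)=\hat w(\Phi(x))$. The error $T^{-2}$ of the map gives

$$
|\langle w,\Phi(x)\rangle-f(x)|\le1/T,\qquad \|w\|^2\le\|f\|^2+1,\qquad \|\Phi(x)\|^2\le2.
$$

Lemma 3 now yields (1).

For the cost, factor a train as $X_{(i)}=X^{\le i}X^{>i}$, with inner dimension at most $s$. Put $\ell_i=U_i^\top X^{\le i}$ and $\bar\ell_i=\bar U_i^\top X^{\le i}$. The rows of $\bar\ell_i$ are those of the matrices $\ell_{i-1}A_i^j$, and $\ell_i=Q_i^\top\bar\ell_i$. For a sketch $S$, the matrix $X^{>i}S$ is computed from right to left by

$$
\rho\leftarrow\sum_jA^j\rho\,\Gamma^j,
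$$

starting from $\rho=1$. Here $A^j$ and $\Gamma$ belong to the current mode, and $\Gamma^j$ is the $j$-th block of rows of $\Gamma$. Finally, $\bar U_i^\top X_{(i)}S=\bar\ell_i\,(X^{>i}S)$. The corresponding matrix for $w$ is the weighted sum of these over $t\in I$.

Multiplications by the $A^j$ cost $\tilde O(r)$ per input. Every other step is a multiplication by a shared matrix ($Q_i$, $\Gamma^j$ or $M_i$) of side $\tilde O(r)$, an inner product, a sum of outer products over $I$, or a QR factorization of side $\tilde O(r)$. Processing $I$ in groups of $r$ inputs costs $\tilde O(r^\omega)$ per group. For $b\le r$ queries, cutting the products into $b\times b$ blocks costs $\tilde O((r/b)^2b^\omega)$ in total. ∎

## C Proof of Theorem 5

Recall that $B=L=1$, and put $e_t=\hat y_t-z_t$. Convexity and the reproducing property give

$$
\mathcal R_T\le\sum_{t=1}^Tg_tz_t+\max_i\|G_i([1,T])\|+\sum_{t=1}^T|e_t|.\tag{8}
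$$

At the start of every round, $\sum_iu_i\le P$. Hence, if an epoch has length $n$ and weight $u$,

$$
\sum_{\text{epochs}}nu\le PT.\tag{9}
$$

**Step 1: the tests are accurate.** Draw in advance a sketch $S^{i,\tau}$ for every kernel $i$ and every possible starting round $\tau$. Fix $(i,\tau)$ and consider a modified run, with the same randomness, in which the test of this epoch never fires. The modified run is independent of $S^{i,\tau}$.

If the epoch occurs in the real run and contains round $t$, both runs produce the same $g_1,\dots,g_t$. Apply Lemma 2 to the modified run and take a union bound over at most $NT^2$ triples $(i,\tau,t)$. With probability at least $1-T^{-2}$, every tested quantity lies between $\frac12$ and $\frac32$ times the squared norm of the sketched tensor. Call this event $\mathcal A$.

By (as2), that squared norm differs from $\|G_i([\tau,t])\|^2$ by at most $1$. On $\mathcal A$, a test that fires therefore certifies $\|G_i([\tau,t])\|^2\ge3\theta^2$. A test that does not fire certifies $\|G_i([\tau,t])\|^2\le13\theta^2$. One round changes the norm by at most $1$. Thus, on $\mathcal A$, we have $\|G_i(I)\|\le5\theta$ for every initial segment $I$ of an epoch of kernel $i$, and $\|G_i(I)\|\le10\theta$ for every subinterval.

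**Step 2: the first two terms of (8).** Work on $\mathcal A$. An epoch $I$ of kernel $i$ with weight $u$ contributes to $\sum_tg_tz_t$ the amount

$$
\frac u{2\theta}\Big(\sum_{t\in I}g_t^2\kappa_i(x_t,x_t)-\|G_i(I)\|^2\Big).
$$

Since $|I|\le\theta^2$, this is at most $\theta u/2$. If the test fired, it is at most $-\theta u$. In either case it is at most $\theta(u-u')$, where $u'=2u$ if the test fired and $u'=u/2$ otherwise.

The resets in line 3 divide time into *phases*. For the analysis, close each phase by halving all weights once more. This accounts for the last, possibly empty, epoch of each kernel. The bounds $\theta(u-u')$ then telescope, and the weights initially sum to $1$. A phase that ends with a reset contributes at most $\theta(1-P/2)$ to $\sum_tg_tz_t$. The last phase contributes at most $\theta$.

Suppose that a phase contains $h$ multiples of $n_0$. In line 2, kernel $i$ is halved at most $h$ times. Its weight never exceeds $2P$, so it is doubled at most $h+\log_2(2PN)$ times. It therefore has at most

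$$
2h+1+\log_2(2PN)\le2h+9\Lambda
$$

epochs in the phase. Its gradient sum over the phase has norm at most $10\theta h+45\theta\Lambda$.

Since $P/2-1\ge45\Lambda$, a phase that ends with a reset contributes at most $10\theta h$ to the first two terms of (8) together. The values of $h$ sum to at most $\Lambda$. Hence, on $\mathcal A$,

$$
\sum_tg_tz_t+\max_i\|G_i([1,T])\|\le56\,\theta\Lambda.\tag{10}
$$

Outside $\mathcal A$, the bound $|z_t|\le P\theta$ shows that the left side is at most $T(P\theta+1)$. Its expectation is therefore $O(\theta\Lambda)=O(\sqrt{T\Lambda})$.

**Step 3: the evaluation errors.** If every evaluator were exact, rules (a)–(c) would give $z_t$. Thus $e=(e_t)_{t\le T}$ is a sum of one vector per evaluator. This vector equals $\pm(u/\theta)(\hat f(x_t)-f(x_t))$ in the rounds where the evaluator is used, and zero elsewhere.

List the evaluators in order of construction. Given the history before a construction, the function $f$, the weight, the sign and the rounds of use are fixed. By (as3), so are the inputs. Subtract from each vector its conditional mean and call the result $\xi$. The vectors $\xi$ form a martingale difference sequence of bounded length.

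The compressed blocks of an epoch of length $n$, counted twice to include rule (c), have total length at most $2n\lambda_0$. Let $K$ be the largest value of $(\|G_i(I)\|^2+1)/\theta^2$ over all compressed blocks. Then $K\le101$ on $\mathcal A$ and $K\le2T$ always, so $\mathbb EK\le103$. Orthogonality, (1), the choice $r^2\ge uT\lambda_0$ and (9) give

$$
\mathbb E\Big\|\sum\xi\Big\|_2^2\le\mathbb E\Big[K\sum_{\text{epochs}}\frac{2n\lambda_0u^2}{r^2}\Big]\le2P\,\mathbb EK=O(\Lambda).
$$

By (1) and (9), the conditional means have total $\ell_1$ norm at most $2\lambda_0P/\theta\le4P\theta$. The Cauchy–Schwarz inequality now gives $\mathbb E\|e\|_1=O(\sqrt{T\Lambda})$. With (8) and (10), this proves the regret bound.

**Step 4: the running time.** The tests cost $\tilde O(N)$ per round. Rule (a) involves fewer than $r$ samples per kernel. Evaluate each evaluator on $\min\{b,r\}$ consecutive inputs at a time. By Lemma 4, an epoch of length $n$ costs

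$$
\tilde O\big(n(r^{\omega-1}+r^2b^{\omega-3})\big),
$$

including the work done after it ends. Here $r^2=\tilde O(1+uT)$. Since $(\omega-1)/2<1$ and $\sum_iu_i\le P$, concavity gives

$$
\sum_i(u_iT)^{\frac{\omega-1}2}\le N\Big(\frac{PT}N\Big)^{\frac{\omega-1}2}.
$$

Also $\sum_iu_iT\le PT$. Summing over the kernels in each round yields (5). ∎

## D Proof of Lemma 6

Let $\sigma$ be the bandwidth and $\lambda=\ln T$. We may assume that $T$ is large in terms of $c$ and that $r^2\ge T$. We may also assume $|I|>T^{0.9}$, since otherwise direct summation suffices.

Choose a large absolute constant $C_1$, and then an absolute constant $C_2$ that is large in terms of $C_1$. Set

$$
q=\lceil C_2c\ln c\rceil,\quad \gamma=\frac1{100q},\quad d_0=\Big\lceil\frac{c\lambda}q\Big\rceil,\quad j_0=\Big\lfloor\frac{\lambda}{C_1q\ln c}\Big\rfloor,\quad H=\lceil c^{8C_1}\rceil.
$$

Pad the inputs with zeros and split the coordinates into $q$ groups of size $d_0$. The RKHS is the tensor product of the RKHSs of the groups. Accordingly, $\kappa(x,\cdot)=\bigotimes_{i=1}^q\phi_i(x)$ with unit vectors $\phi_i(x)$.

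**Step 1: sparse approximation.** For a scalar $a$, let $\varphi(a)$ be its one-dimensional kernel section. Then $\|\varphi(a)-\varphi(a')\|\le|a-a'|/\sigma$. Let $a^{(l)}$ be $a$ rounded toward zero to a multiple of $\sigma H^{-l-1}$. Define

$$
\Delta_0(a)=\varphi(a^{(0)}),\qquad \Delta_l(a)=\varphi(a^{(l)})-\varphi(a^{(l-1)})\quad(l\ge1).
$$

Then $\varphi(a)=\sum_l\Delta_l(a)$ and $\|\Delta_l(a)\|\le H^{-l}$. If group $i$ of $x$ has coordinates $a_1,\dots,a_{d_0}$, put

$$
\tilde\phi_i(x)=\sum_{l_1+\dots+l_{d_0}\le j_0}\Delta_{l_1}(a_1)\otimes\cdots\otimes\Delta_{l_{d_0}}(a_{d_0}).
$$

The summands are called *atoms*. For large $C_1$, their number is

$$
\binom{d_0+j_0}{j_0}\le(8eC_1c\ln c)^{j_0}\le T^\gamma.
$$

The omitted terms have total norm at most

$$
\sum_{|l|>j_0}H^{-|l|}\le H^{-j_0/2}(1-H^{-1/2})^{-d_0}\le e^{-2\lambda/q}\,e^{\lambda/q}\le T^{-2\gamma}.
$$

Hence $\tilde\kappa_x=\bigotimes_i\tilde\phi_i(x)$ satisfies

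$$
\|\kappa(x,\cdot)-\tilde\kappa_x\|\le2qT^{-2\gamma},\qquad \|\tilde\kappa_x\|^2\le2.\tag{11}
$$

**Step 2: light and heavy cells.** The *cell* of $x$ in group $i$ is the grid point $(a_1^{(0)},\dots,a_{d_0}^{(0)})$. Given $a^{(0)}$, there are at most $2H^l$ values of $a^{(l)}$, and $a^{(l)}$ determines $a^{(l-1)}$. All the inputs with a given cell therefore use at most $T^\gamma(2H)^{j_0}\le T^{0.005}$ distinct atoms.

Call a sample $x_t$, $t\in I$, *near* a cell if its coordinates in that group lie within distance $3\sigma\sqrt\lambda$ of the cell. A volume comparison shows that, for large $C_2$, a sample is near at most

$$
\big(4H\sqrt{2\pi e\lambda/d_0}\big)^{d_0}\le(17H\sqrt q)^{d_0}\le T^{0.005}
$$

cells per group. Enumerate these cells, and store the list of near samples of each cell in a search tree. Call a cell *heavy* if its list has more than $T^{0.99}$ entries. Each group has at most $T^{0.015}$ heavy cells.

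Suppose that some cell of a query $x$ is not heavy. Then return the sum of $g_t\kappa(x_t,x)$ over the list of that cell. In that group, $x$ lies within $\sigma\sqrt\lambda$ of its cell, so every omitted term is at most $e^{-2\lambda}=T^{-2}$ in magnitude. Thus (1) holds, at cost $\tilde O(T^{0.99})$.

From now on, all cells of $x$ are heavy. The two terms of

$$
f(x)=\langle f,\tilde\kappa_x\rangle+\langle f,\kappa(x,\cdot)-\tilde\kappa_x\rangle\tag{12}
$$

are estimated independently.

**Step 3: the first term of (12).** In each group, the heavy cells use at most $p=\lceil T^{0.02}\rceil$ atoms. Orthonormalize these atoms, using kernel evaluations for the inner products. Let $\Pi_i$ be the orthogonal projection on their span, which we identify with a subspace of $\mathbb R^p$. The tensor

$$
w=\sum_{t\in I}g_t\bigotimes_{i=1}^q\Pi_i\phi_i(x_t)\in(\mathbb R^p)^{\otimes q}
$$

is an orthogonal projection of $f$. Therefore $\|w\|\le\|f\|$ and $\langle w,\tilde\kappa_x\rangle=\langle f,\tilde\kappa_x\rangle$. In this space, $\tilde\kappa_x$ is a train of rank one. Apply Algorithm 1 with $m=q$ and

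$$
k_i=\lceil T^{0.4+2i\gamma}\rceil=O(T^{0.42}),\qquad J_i=\lceil4qr^2/k_i\rceil=\tilde O(T^{0.6}).
$$

By Lemma 3 and (11), $\hat w(\tilde\kappa_x)$ is unbiased and has variance at most $\|f\|^2/(2r^2)$. For every $i<q$ and every atom $v$ of a heavy cell of group $i$, tabulate the contraction $M_i[v]=(I\otimes v^\top)M_i$.

The construction is carried out as in the proof of Lemma 4. Projecting a sample and applying the stacks to it costs $\tilde O(T^{0.62})$. Each matrix product involving the samples has one side $|I|$, and its other two sides are at most $O(T^{0.44})$ and $\tilde O(T^{0.6})$. Cut these products into square blocks of side $T^{0.42}$ and use Strassen's algorithm. The cost per sample is

$$
\tilde O(T^{0.02+0.18+0.42\cdot1.81})=\tilde O(T^{0.97}).
$$

All remaining operations, including the tables, cost $\tilde O(T^{1.46})$ with ordinary arithmetic. Since $|I|>T^{0.9}$, the total is $\tilde O(|I|T^{0.97})$.

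For a query $X=\tilde\kappa_x$, the vectors $\ell_i$ and the last term of (2) cost $O(pT^{0.84})=O(T^{0.86})$. The row vectors $\rho_i=X^{>i}S_i$ cost $\tilde O(T^{0.62})$. The $i$-th term of (2) is

$$
\sum_v\ell_{i-1}^\top M_i[v]\,\rho_i^\top,
$$

where $v$ runs over the at most $T^\gamma$ atoms of $\tilde\phi_i(x)$. Each table has size $O(k_{i-1})\times O(J_i)$. The cost of this term is therefore

$$
\tilde O\Big(T^\gamma\,k_{i-1}\frac{T}{k_i}\Big)=\tilde O(T^{1-\gamma}).
$$

**Step 4: the second term of (12).** Let $\Phi$ be the coordinatewise Gaussian map of Appendix A, with error $T^{-4}$. Each atom is a signed sum of at most $2^{j_0}\le T^\gamma$ kernel sections. Hence $\kappa(x,\cdot)-\tilde\kappa_x$ is a signed sum of at most $1+T^{2q\gamma}\le T$ kernel sections. Their centers lie in the unit ball, because rounding was toward zero.

Replace each section by its image under $\Phi$ and call the resulting tensor $R_x$. Since $\Phi$ is a product over the coordinates, $R_x$ is a train of rank $\tilde O(T^\gamma)$. With $w'=\sum_{t\in I}g_t\Phi(x_t)$, the error of $\Phi$ and (11) give

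$$
|\langle w',R_x\rangle-\langle f,\kappa(x,\cdot)-\tilde\kappa_x\rangle|\le T^{-2},\qquad \|w'\|^2\le\|f\|^2+1,\qquad \|R_x\|^2\le5q^2T^{-4\gamma}.
$$

Draw a $J$-stack $S$ with $J=\lceil q^2r^2T^{-4\gamma}\rceil$, store $S^\top w'$, and use the estimate $\langle S^\top w',S^\top R_x\rangle$. By Lemma 2, its mean is $\langle w',R_x\rangle$ and its variance is at most $(\|f\|^2+1)/(2r^2)$. Applying $S$ costs $\tilde O(J)$ per sample and $\tilde O(JT^{2\gamma})=\tilde O(T^{1-2\gamma})$ per query.

The sum of the two estimates satisfies (1), and all costs are within the stated bounds. ∎
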